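# How Much Can a Graph-Dependent Sample Be Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

*If all we know about $n$ examples is their dependency graph, how many independent examples are they worth?* The standard generalisation bounds split the sample into independent subsets, so they never credit it with more than the independence number $\alpha$ of the graph. We show that this is not the true limit. We first identify a graph parameter that determines, up to a logarithmic factor, both the best sample size in a PAC-Bayes bound and the log-size of the finite classes that can always be learned. We then construct graphs whose samples are always worth $\tilde\Omega(\alpha^2)$ independent examples. Conversely, no graph guarantees more than $\tilde O(\alpha^3)$, whichever learner is used, so the independence number governs learnability up to a polynomial. For bounds that tolerate a multiplicative violation of independence as small as $n^{-\alpha}$, we lower the ceiling to $\tilde O(\alpha^2)$, which is tight. Under exact independence, the best exponent between $2$ and $3$ remains open.

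## 1 Introduction

A dependency graph records which groups of examples are independent and says nothing about the rest. It is a standard model for ranking, networked and spatial data (Zhang & Amini, 2024). The usual analysis covers the graph by independent sets, applies an i.i.d. inequality to each, and averages (Janson, 2004; Usunier et al., 2006; Ralaivola et al., 2010). The sample size in the resulting bound is at most $\alpha$, the size of a largest independent set. As far as these guarantees go, one could keep such a set and discard the other examples.

Ralaivola et al. (2010) ask whether such covers are the only route to their bound, and adopt the extraction of independent subsets as a working premise. We examine that premise through two questions. *Can a graph guarantee that its sample is worth much more than $\alpha$ independent examples?* And if so, *does $\alpha$ still limit what can be learned?* The usual hard instances do not answer the second question, since the ceiling they give can be exponential in $\alpha$.

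In Section 3 we reduce both questions to a single parameter $r(G)$, using a minimax argument (Theorem 2). In Section 4 we answer the first: on some graphs, the ordinary empirical risk satisfies a PAC-Bayes bound with sample size of order at least $\alpha^2/\log^2 n$ (Theorem 3). In Section 5 we answer the second: $r(G)=O(\alpha^3\log^6 n)$ for every graph (Theorem 4). We also show that the quadratic gain is the largest possible for bounds that survive very small violations of independence (Theorem 5). To our knowledge, neither a polynomial gain of this kind nor a polynomial ceiling has been published.

## 2 Background and Related Work

Let $G=(V,E)$ be a graph with $n$ vertices, independence number $\alpha$ and fractional chromatic number $\chi^*$. For $S\subseteq V$, let $N(S)$ be the set of vertices with a neighbour in $S$, and let $N[S]=S\cup N(S)$. A set is *disconnected* if it induces at least two components. Two sets are *separated* if they are disjoint and no edge joins them. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\log n$.

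A family $(Z_v)_{v\in V}$ is *$G$-dependent* if $Z_A$ and $Z_B$ are independent whenever $A$ and $B$ are separated. This is the definition of Zhang et al. (2019) and Zhang & Amini (2024). We use two immediate consequences:

- Pairwise separated sets index mutually independent subfamilies.
- If $Z^1,\dots,Z^t$ are independent $G$-dependent families, then $(f_v(Z^1_v,\dots,Z^t_v))_{v\in V}$ is $G$-dependent for any functions $f_v$.

A *$G$-sample from $D$* is a $G$-dependent family in which every $Z_v$ has law $D$. For a loss $\ell\in[0,1]$ and a probability vector $w$ on $V$, put
$$R(h)=\mathbb E_{Z\sim D}\,\ell(h,Z),\qquad \hat R_w(h)=\sum_v w_v\,\ell(h,Z_v).$$
We write $\hat R$ when $w$ is uniform. For a distribution $Q$ over hypotheses, $R(Q)$ and $\hat R_w(Q)$ are the averages over $h\sim Q$. The prior $P$ is fixed before the sample is drawn.

**PAC-Bayes Bounds.** Markov's inequality and a change of measure give the following standard fact.

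**Lemma 1** (Catoni, 2007; Germain et al., 2009). *Suppose that $\mathbb E\exp(aR(h)-b\hat R_w(h))\le1$ for every $h$. Then, with probability at least $1-\delta$, every $Q$ satisfies*
$$aR(Q)\le b\hat R_w(Q)+\mathrm{KL}(Q\|P)+\ln(1/\delta).$$

**Chromatic Bounds.** Janson (2004) extended the inequality of Hoeffding (1963) to dependency graphs, with $n/\chi^*$ in place of $n$. Its PAC-Bayes counterpart is stated in terms of the binary relative entropy $\mathrm{kl}$.

**Theorem 1** (Chromatic PAC-Bayes bound, Ralaivola et al., 2010). *For the zero-one loss and any $G$-sample, with probability at least $1-\delta$, every $Q$ satisfies*
$$\mathrm{kl}\big(\hat R(Q),R(Q)\big)\le\frac{\chi^*}{n}\Big[\mathrm{KL}(Q\|P)+\ln\frac{n+\chi^*}{\delta\chi^*}\Big].$$

Passing to an induced subgraph can raise the sample size $n/\chi^*$, but never above $\alpha$.

**What Is Known About Tightness?** The familiar hard instance partitions $G$ into cliques and repeats one example across each clique. It matches $\alpha$ when $\alpha$ cliques cover the graph. For the random graph $G(n,1/2)$, however, $\alpha$ has order $\log n$, while order $n/\log n$ cliques are needed.

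Sharing independent latent variables between examples cannot close this gap. Wang et al. (2017) show that such *networked* samples are worth at least $n/\omega$ examples, where $\omega$ is the clique number. Their improvement on Janson's inequality uses the latent structure, whereas ours uses only the graph. Abélès et al. (2024) allow dependence that decays with graph distance, again through colourings.

## 3 Characterising the Effective Sample Size

The parameter we study measures how often a classifier that is no better than chance can look perfect:
$$r(G)=-\ln\max\Big\{\Pr(X\equiv0):\ X\in\{0,1\}^V\text{ is $G$-dependent and }\Pr(X_v=1)\ge\tfrac12\text{ for all }v\Big\}.$$
The maximum exists by compactness. It is attained by fair bits, because independently turning ones into zeros preserves $G$-dependence and cannot decrease $\Pr(X\equiv0)$. Restricting to a largest independent set shows that $r(G)\ge\alpha\ln2$.

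**Theorem 2.** *Let $r=r(G)$ and $M=r/(45\ln(40n))$.*

*(i) For every $\beta\in(0,1)$ there is a probability vector $w$, depending only on $G$ and $\beta$, with the following property. For every $G$-sample, loss and prior, with probability at least $1-\delta$, every $Q$ satisfies*
$$(1-\beta)R(Q)\le\hat R_w(Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{\beta M}.$$

*(ii) For $j\le d$, let $D_j$ be the law of $(x,x_j)$ with $x$ uniform on $\{0,1\}^d$. For every learner, there are an index $j$ and a $G$-sample from $D_j$ on which its expected zero-one risk is at least $\frac12-\frac12\sqrt{e^r/d}$.*

Thus every finite class with $\ln|\mathcal H|\ll r/\ln(2n)$ can be learned. In the other direction, some class with $\ln|\mathcal H|=r+O(1)$ cannot be learned even with noiseless labels and a known input distribution.

**Remark 1.** Suppose that a bound
$$R(Q)\le b\hat R_w(Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{M'}\tag{1}$$
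holds with probability at least $1-\delta$ for all $G$-samples and all $\delta$. Apply it to a single hypothesis whose losses are the extremal fair bits, and let $\delta\uparrow e^{-r}$. This gives $M'\le2r$. By Theorem 2(i), $r(G)$ is therefore the best sample size in (1) up to a factor $O(\ln(2n))$.

*Proof of Theorem 2.* For (i), Lemma 1 reduces the claim to finding $w$ such that
$$\mathbb E_\mu\exp\big(\beta M[(1-\beta)p-\langle w,X\rangle]\big)\le1\tag{2}$$
for every $p$ and every $G$-dependent law $\mu$ on $[0,1]^V$ with all means equal to $p$. We assume that no such $w$ exists and contradict the definition of $r$.

**Duality.** If (2) fails for $w$ and $\mu$, let $\nu$ be the corresponding exponential tilt of $\mu$. Then $\langle w,u\rangle<0$, where
$$u_v=\mathbb E_\nu X_v+\frac{\mathrm{KL}(\nu\|\mu)}{\beta M}-(1-\beta)p.$$
This condition is open in $w$, so finitely many pairs $(\mu,\nu)$ cover the simplex. By the minimax theorem, some distribution $\sigma$ over these pairs has $\mathbb E_\sigma u_v<0$ for every $v$. Put
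$$\bar p=\mathbb E_\sigma p,\qquad \bar q=\max_v\mathbb E_\sigma\mathbb E_\nu X_v,\qquad \bar K=\mathbb E_\sigma\mathrm{KL}(\nu\|\mu).$$
Then $\bar q+\bar K/(\beta M)<(1-\beta)\bar p$. Hence $\bar p>0$, the number $g=1-\bar q/\bar p$ lies in $(\beta,1]$, and $\bar K<Mg^2\bar p$.

**Amplification.** Let $t=\lceil8\ln(40n)/(g^2\bar p)\rceil$, so that $t\bar K<9M\ln(40n)$. Draw $t$ pairs $(\mu_i,\nu_i)$ independently from $\sigma$. Then draw $(X^1,\dots,X^t)$ from either $\boldsymbol\mu=\bigotimes_i\mu_i$ or $\boldsymbol\nu=\bigotimes_i\nu_i$, and set
$$Y_v=\mathbf 1\Big[\tfrac1t\textstyle\sum_iX^i_v>(1-g/2)\bar p\Big].$$
Averaged over the draw of the pairs, $X^1_v,\dots,X^t_v$ are i.i.d. Their mean is $\bar p$ in the first case and at most $(1-g)\bar p$ in the second. Apply the Chernoff–Hoeffding bound, the inequality $\mathrm{kl}(a,b)\ge(a-b)^2/(2\max\{a,b\})$ and a union bound. They show that $\boldsymbol\mu(Y\not\equiv1)$ and $\boldsymbol\nu(Y\not\equiv0)$ each have expectation at most $ne^{-tg^2\bar p/8}\le1/40$.

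Since $\frac1{20}+\frac14+\frac12<1$, Markov's inequality gives a fixed choice of pairs with
$$\boldsymbol\mu(Y\equiv1)\ge\tfrac12,\qquad\boldsymbol\nu(Y\equiv0)\ge0.9,\qquad\mathrm{KL}(\boldsymbol\nu\|\boldsymbol\mu)\le2t\bar K<0.4r.$$
For this choice, $Y$ is $G$-dependent under $\boldsymbol\mu$, so $\boldsymbol\mu(Y\equiv0)\le e^{-r}$. The binary entropy is below $0.33$ nats on $[0.9,1]$. Data processing and $r\ge\ln2$ therefore give $\mathrm{KL}(\boldsymbol\nu\|\boldsymbol\mu)\ge0.9r-0.33\ge0.4r$. This contradiction proves (i).

**The hard class.** Let $\mu$ be an extremal law of fair bits, and let $X^1,\dots,X^d$ be independent draws from it. Let the labels $y_v$ be independent fair bits. For target $j$, put $x_{v,j}=y_v$ and $x_{v,i}=y_v\oplus X^i_v$ for $i\ne j$. This is a $G$-sample from $D_j$.

Write $\xi^i=(x_{v,i}\oplus y_v)_{v\in V}$. The sample has likelihood $2^{-n}e^r\,\mathbf 1[\xi^j\equiv0]\prod_i\mu(\xi^i)$. If $j$ is uniform, its posterior is therefore uniform on $J=\{i:\xi^i\equiv0\}$.

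For any classifier $h$, Bessel's inequality gives $\sum_i(1-2R_{D_i}(h))^2\le1$. Its posterior risk is thus at least $\frac12-\frac12|J|^{-1/2}$. Finally, $|J|-1\sim\mathrm{Bin}(d-1,e^{-r})$, so $\mathbb E|J|^{-1}\le e^r/d$. Jensen's inequality proves (ii). ∎

## 4 Beating the Independence Number Quadratically

Chromatic bounds use only independence between single examples. Separated *groups* of examples are independent too. We build a graph with many ways to choose $k$ pairwise separated groups, where a typical group carries the evidence of order $k$ examples. The graph nevertheless has no independent set much larger than $k$.

**Theorem 3.** *For every sufficiently large $k$, there is a graph $G_k$ with $n=k^7$ and $\alpha\le120k\ln k$ that has the following property. If $X\in[0,1]^V$ is $G_k$-dependent, all its means are at least $p$, and $\bar X$ is its average, then*
$$\mathbb E\,e^{-k^2\bar X/4}\le e^{-k^2p/17}.\tag{3}$$
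*In particular, $r(G_k)\ge k^2/34\ge\alpha^2/(C\ln^2n)$.*

Lemma 1 turns (3) into a bound for the unweighted empirical risk.

**Corollary 1.** *For every $G_k$-sample, with probability at least $1-\delta$, every $Q$ satisfies*
$$R(Q)\le\frac{17}{4}\hat R(Q)+\frac{17}{k^2}\big(\mathrm{KL}(Q\|P)+\ln(1/\delta)\big).$$

**Remark 2.** Take the class of Theorem 2(ii) with $\ln d\approx k^{3/2}$. By Corollary 1, every consistent hypothesis has risk $O(k^{-1/2})$ with high probability. A learner that keeps only a fixed independent set has worst-case expected risk at least $\frac12-o(1)$, by Theorem 2(ii) for the edgeless graph. Discarding the dependent examples therefore makes a learnable problem unlearnable.

*Proof of Theorem 3.* We define the graph, bound its independence number, and then prove (3).

**The graph.** Put $m=k^6$, $s=\lceil3k\ln m\rceil$, $u=2s+k$ and $t=3(u+k)$. Let $H$ be a random graph on $[m]$ with edge probability $1/k$. Let $\mathcal P_1,\dots,\mathcal P_k$ be independent uniform partitions of $[m]$ into blocks of size $k$. The following hold with probability tending to one.

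- (a) Every closed neighbourhood in $H$ has at most $2m/k$ vertices.
- (b) Any two disjoint sets of size $s$ are joined by an edge of $H$.
- (c) There are no sets $A_1,\dots,A_k$, with each $A_i$ inside one block of $\mathcal P_i$, such that $|\bigcup_iA_i|\le u$ and $\sum_i|A_i|=t$.

Property (a) follows from a Chernoff bound. Property (b) fails with probability at most $m^{2s}e^{-s^2/k}\le m^{-s}$. For (c), a fixed set of size $a$ lies inside one block with probability at most $(k/m)^{a-1}$. The failure probability is therefore at most
$$m^u(uk)^t(k/m)^{t-k}\le m^{t/3}(uk^2/m)^t=(u/k^2)^t\to0.$$

Fix an outcome satisfying (a)–(c). The graph $G_k$ has vertex set $[k]\times[m]$, which we view as $k$ layers. Its edges are as follows.

- Within layer $i$, join $(i,b)$ and $(i,b')$ when $b$ and $b'$ lie in different blocks of $\mathcal P_i$.
- For $i\ne i'$, join $(i,b)$ and $(i',b')$ when $bb'$ is an edge of $H$.

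**The independence number.** Consider an independent set of $G_k$, and let $A_i\subseteq[m]$ be its part in layer $i$. Each $A_i$ lies inside one block, so $|A_i|\le k$. For $i\ne i'$, no edge of $H$ joins $A_i$ to $A_{i'}$.

Suppose that $U=\bigcup_iA_i$ has at least $u$ elements. Take the first $j$ for which $U'=A_1\cup\dots\cup A_j$ has at least $s$ elements. Then $|U'|<s+k$, so $|U\setminus U'|\ge s$. No edge of $H$ joins $U'$ to $U\setminus U'$, which contradicts (b). Hence $|U|<u$, and (c) gives $\sum_i|A_i|<t\le120k\ln k$.

**The exponential moment.** Put $\lambda=k/(4m)$. For $y\in(0,\lambda]^m$, let $\Phi(y)=\sum_B\prod_{b\in B}y_b$, where $B$ ranges over the independent sets of $H$. Let $\Pr_y$ choose $B$ with probability proportional to its term. Then $\Pr_y(b\in B)\le\lambda$, and (a) gives
$$\partial_b\ln\Phi(y)=\Pr\nolimits_y\big(B\cap N_H[b]=\emptyset\big)\ge1-\lambda\cdot2m/k=\tfrac12.$$
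From now on, $B$ is drawn with all $y_b=\lambda$, independently of $X$. Integrating the last inequality shows that, for $x\in[0,1]^m$,
$$\mathbb E_B\,e^{-\sum_{b\in B}x_b}=\frac{\Phi(\lambda e^{-x})}{\Phi(\lambda\mathbf 1)}\le\exp\Big(-\frac\lambda2\sum_b(1-e^{-x_b})\Big)\le\exp\Big(-\frac{k}{16m}\sum_bx_b\Big).\tag{4}$$

Let $Y_i(B)=\sum_{b\in B}X_{i,b}$. The quantity $\frac km\sum_bX_{i,b}$ is the average of the block sums in layer $i$. Each block indexes $k$ independent variables, and each of these satisfies $\mathbb Ee^{-X_{i,b}/16}\le1-p(1-e^{-1/16})\le e^{-p/17}$. By (4) and Jensen's inequality over the blocks,
$$\mathbb E_B\,\mathbb E_X\,e^{-Y_i(B)}\le e^{-kp/17}.\tag{5}$$

Because $B$ is independent in $H$, the sets $\{i\}\times B$ are pairwise separated in $G_k$. So $Y_1(B),\dots,Y_k(B)$ are independent for each fixed $B$. Also, $\mathbb E_B\sum_iY_i(B)\le\lambda km\bar X=k^2\bar X/4$. Applying in turn Hölder's inequality over $B$, this independence, and Jensen's inequality with (5), we obtain
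$$\ln\mathbb E_X e^{-k^2\bar X/4}\le\mathbb E_B\ln\mathbb E_Xe^{-\sum_iY_i(B)}=\sum_i\mathbb E_B\ln\mathbb E_Xe^{-Y_i(B)}\le-\frac{k^2p}{17}.$$
This is (3). Taking $p=\frac12$ gives $\Pr(X\equiv0)\le e^{-k^2/34}$. ∎

## 5 Limiting the Gain on Every Graph

One might hope to iterate the construction and obtain arbitrarily high powers of $\alpha$. The next theorem rules this out.

**Theorem 4.** *Every graph satisfies $r(G)\le C\alpha^3\ln^6(2n)$.*

Combining it with Theorem 2(ii) gives a limit that applies to all learners.

**Corollary 2.** *For every graph $G$, there is a class with $\ln|\mathcal H|\le C\alpha^3\ln^6(2n)$ on which every learner has expected risk at least $0.49$ for some noiseless $G$-sample.*

The exponent can be determined exactly if we ask for a little robustness. Call $X\in\{0,1\}^V$ *$\varepsilon$-almost $G$-dependent* if, for all separated $A,B$ and all values $a,b$,
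$$\Pr(X_A=a,\,X_B=b)\le e^\varepsilon\Pr(X_A=a)\Pr(X_B=b).$$
This is a graph version of $\psi^*$-mixing (Bradley, 2005). Define $r_\varepsilon(G)$ in the same way as $r(G)$, with this condition in place of $G$-dependence. As in Remark 1, a bound of the form (1) that remains valid for such losses has $M'\le2r_\varepsilon(G)$.

**Theorem 5.** *For every graph and every $\varepsilon\in(0,1]$,*
$$r_\varepsilon(G)\le C\alpha^2\ln^6(2n)+C\alpha\ln(2n)\ln(1/\varepsilon).$$
*Moreover, $r_\varepsilon(G_k)\ge(\frac1{34}-\varepsilon)k^2$. Hence, for $n^{-\alpha}\le\varepsilon\le\frac1{100}$, we always have $r_\varepsilon(G)=\tilde O(\alpha^2)$, and the exponent $2$ cannot be lowered.*

Both upper bounds construct the zero set of $X$ as a union of random sets. We describe the two tools they share and then give the proofs. The lemmas are proved in Appendix A.

**Signed Poisson Unions.** Give the real functions on $2^V$ the pointwise order, the $\ell_1$ norm and the product
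$$(\Lambda*\Lambda')(T)=\sum_{T_1\cup T_2=T}\Lambda(T_1)\Lambda'(T_2).$$
This is a commutative Banach algebra whose unit is the point mass $\delta_\emptyset$. Powers and exponentials refer to this product. Put $\hat\Lambda(S)=\sum_{T\supseteq S}\Lambda(T)$, and call $\Lambda$ *admissible* if $\hat\Lambda(S)=0$ for every disconnected $S$.

**Lemma 2.** *Suppose that $\Lambda$ is admissible and $e^\Lambda\ge0$. Then $e^{-\hat\Lambda(\emptyset)}e^\Lambda$ is the law of a random set $T$. The bits $X_v=\mathbf 1[v\notin T]$ are $G$-dependent, and $\Pr(X_v=1)=e^{-\hat\Lambda(\{v\})}$.*

A nonnegative admissible $\Lambda$ charges only cliques, which gives a latent-variable model. We therefore need negative intensities. The next lemma says how much negativity is safe.

**Lemma 3.** *Let $\Pi\ge0$, $\|\Pi\|\le1$ and $0\le\theta<1$. If $\Lambda\ge\Pi-\theta(n+1)^{-2}\,\Pi*\Pi$, then $e^\Lambda\ge(1-\theta)e^\Pi$.*

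Admissibility mirrors the vanishing of cumulants on disconnected sets (Janson, 1988). Signed intensities are familiar from quasi-infinitely divisible laws (Lindner et al., 2018).

**Splitting Sets into Cheaper Sets.** Let $L(T)$ be the base-two logarithm of the number of independent subsets of $T$, including $\emptyset$. Put $L_0=L(V)$, so that $1\le L_0\le\min\{n,\alpha\log_2(n+1)\}$. Define
$$\gamma=\frac1{2+\ln L_0},\qquad\kappa=\frac1{1-\gamma},\qquad s=\Big\lfloor\frac{L_0\ln L_0}{\gamma}\Big\rfloor,\qquad c(T)=2\max\{L(T),1\}^\kappa-1.$$
The *cost* $c$ is monotone and at least $1$. Since $L_0^{\kappa-1}\le e$, we have $c(V)\le6L_0$. Also, $s+1\le CL_0\ln^2(2n)$.

Given $\emptyset\ne F\subseteq T$, put $\mathrm{far}(F)=T\setminus N[F]$. Call $v\in T\cap N[F]$ *heavy for $F$* if a uniform independent subset of $\mathrm{far}(F)$ contains a neighbour of $v$ with probability greater than
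$$\eta=\gamma\,L(\mathrm{far}(F))/L(T).$$
Let $\mathrm{near}(F)$ consist of the other vertices of $T\cap N[F]$. It contains $F$.

A *run in $T$* is a nonempty sequence $F$ of vertices of $T$ such that $\mathrm{far}(F)\ne\emptyset$ and each vertex after the first is heavy for the set of its predecessors. Every run is connected. Runs are fingerprints in the sense of the container method (Kleitman & Winston, 1982), and resemble the protocol of Yannakakis (1991).

**Lemma 4.** *Every run $F$ in $T$ satisfies*

*(i) $L(\mathrm{far}(F))\le e^{-\gamma|F|/L_0}L(T)$, and hence $|F|\le s$;*

*(ii) $c(\mathrm{far}(F))+c(\mathrm{near}(F))+1\le c(T)$.*

*Proof of Theorem 4.* We first make each point mass admissible by adding correction terms, each a union of two cheaper sets. We then give the cheaper sets enough mass to absorb the corrections.

**A test that rejects disconnected sets.** Fix $T\subseteq V$ and an order on $V$. The following procedure makes membership queries to an unknown $S\subseteq T$.

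1. Query the vertices of $T$ in order until one is in $S$, and let $F$ consist of that vertex. If there is none, accept.
2. If $\mathrm{far}(F)=\emptyset$, accept.
3. Query in order the heavy vertices not yet queried. As soon as one is in $S$, append it to $F$ and return to step 2. If none is in $S$, reject.

The set $F$ stays inside one component of $S$, and all other components lie in $\mathrm{far}(F)$. So every disconnected $S$ is rejected.

Consider a rejecting transcript with positive answers $F$ and negative answers $O$. It occurs exactly when $F\subseteq S\subseteq T\setminus O$. Every heavy vertex is in $O$, so $T\setminus O\subseteq\mathrm{far}(F)\cup\mathrm{near}(F)$. The transcript is determined by the run $F$, so there are at most $(n+1)^s$ rejecting transcripts.

**Correcting a point mass.** Summing over the rejecting transcripts, define
$$\Lambda_T=\delta_T-\sum_{(F,O)}\ \sum_{F'\subseteq F}(-1)^{|F'|}\,\delta_{T\setminus(O\cup F')}.$$
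By inclusion–exclusion,
$$\hat\Lambda_T(S)=\mathbf 1[S\subseteq T]-\sum_{(F,O)}\mathbf 1[F\subseteq S\subseteq T\setminus O].$$
This vanishes on disconnected sets, so $\Lambda_T$ is admissible.

There are at most $J=(2n+2)^s$ correction terms. Intersect the set in each term with $\mathrm{far}(F)$ and with $\mathrm{near}(F)$. This writes it as $T'\cup T''$, and Lemma 4(ii) gives
$$c(T')+c(T'')+1\le c(T).\tag{6}$$
Call all these sets $T',T''$ the *children* of $T$.

**Choosing the weights.** Let $\mathcal T$ consist of $V$ and its descendants, and put $K=|\mathcal T|$. By (6), the cost drops by at least $2$ in each generation, so $K\le(2J+1)^{3L_0}$. Set
$$\tau=\frac1{2(n+1)^2KJ},\qquad\Pi=\sum_{T\in\mathcal T}\tau^{c(T)}\delta_T,\qquad\Lambda=\sum_{T\in\mathcal T}\tau^{c(T)}\Lambda_T.$$
Then $\Lambda$ is admissible, and both $\|\Pi\|$ and $\|\Lambda\|$ are at most $\tau K(J+1)\le\frac14$. By (6), each correction term satisfies $\tau^{c(T)}\delta_{T'\cup T''}\le\tau\,\Pi*\Pi$. Hence $\Lambda\ge\Pi-\tau KJ\,\Pi*\Pi$, and Lemma 3 gives
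$$e^\Lambda\ge\tfrac12e^\Pi\ge\tfrac12\Pi\ge0.$$

**The resulting bits.** Lemma 2 now gives a $G$-dependent $X$ with $\Pr(X_v=1)\ge e^{-1/4}>\frac12$ and $\Pr(X\equiv0)\ge\frac12e^{-1/4}\tau^{c(V)}$. Since $\ln(1/\tau)\le CL_0(s+1)\ln(2n)$,
$$r(G)\le1+c(V)\ln(1/\tau)\le CL_0^3\ln^3(2n)\le C\alpha^3\ln^6(2n).\qquad∎$$

*Proof of Theorem 5.* The proof of (3) factorises an expectation over $k$ pairwise separated sets in two places: inside a block, once for each layer, and once across the layers. Under almost dependence, each of these $k+1$ factorisations loses at most a factor $e^{(k-1)\varepsilon}$. This proves the bound for $G_k$.

For the upper bound we need no exact corrections, which allows a much smaller family of sets.

**A smaller family.** From a set $T$, allow a *far move* to $\mathrm{far}(F)$ for any run $F$ in $T$. Allow a *near move* to $\mathrm{near}(F)$ only if $c(\mathrm{near}(F))\le c(T)/2$. Let $\mathcal T$ now consist of the sets reachable from $V$, and put $K=|\mathcal T|$.

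A chain of moves contains at most $\log_2c(V)$ near moves, each using at most $s$ vertices. The factors in Lemma 4(i) multiply along consecutive far moves, so any stretch of far moves uses at most $s$ vertices in total. To describe a chain, list its vertices and mark whether each one continues a run, ends a far move or ends a near move. Therefore
$$K\le(3n+1)^{2s(1+\log_2c(V))},\qquad\ln K\le CL_0\ln^4(2n).$$

*Claim.* If $T\in\mathcal T$ and $S\subseteq T$ is disconnected, then $S\subseteq T'\cup T''\subseteq T$ for some $T',T''\in\mathcal T$ satisfying (6).

To prove this, start runs in two different components of $S$. Extend each by heavy vertices of $S$ for as long as possible, obtaining $F_1$ and $F_2$. Then $S\subseteq\mathrm{far}(F_i)\cup\mathrm{near}(F_i)$ for $i=1,2$. If either near move is allowed, that pair works. Otherwise, Lemma 4(ii) gives $c(\mathrm{far}(F_i))<c(T)/2-1$ for both $i$. The runs lie in different components, so $S\subseteq\mathrm{far}(F_1)\cup\mathrm{far}(F_2)$, and this pair works.

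**An unsigned Poisson union.** Put $\tau=\varepsilon/(4(n+1)^2K)$ and $\Pi=\sum_{T\in\mathcal T}\tau^{c(T)}\delta_T$, so that $\|\Pi\|\le\varepsilon/16$. Let the zero set of $X$ have law $\mu=e^{-\|\Pi\|}e^\Pi$. Then $\Pr(X_v=1)\ge e^{-\|\Pi\|}\ge\frac12$ and $\Pr(X\equiv0)\ge\frac12\tau^{c(V)}$.

**Almost dependence.** Fix separated sets $A,B$ and put $W=A\cup B$. A subscript $W$ denotes the image of a measure under $T\mapsto T\cap W$, and likewise for $A$ and $B$. Taking these images commutes with $*$.

Write $\Pi_W=\Pi'+\Pi''$, where $\Pi''$ is the part carried by sets that meet both $A$ and $B$. Such sets are disconnected, so the claim with $S=T\cap W$ gives $\Pi''\le\tau K\,\Pi_W*\Pi_W$. Lemma 3, applied to $\Pi_W$ with $\Lambda=\Pi'$, then gives $e^{\Pi'}\ge(1-\varepsilon/4)e^{\Pi_W}$. Moreover, $0\le\Pi'\le\Pi_A+\Pi_B$. Hence
$$\mu_W\le\frac{e^{-\|\Pi\|}}{1-\varepsilon/4}\,e^{\Pi_A}*e^{\Pi_B}=\frac{e^{\|\Pi\|}}{1-\varepsilon/4}\,\mu_A*\mu_B\le e^\varepsilon\,\mu_A*\mu_B.$$
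Since $A$ and $B$ are disjoint, $\mu_A*\mu_B$ is the product of the two marginals. So $X$ is $\varepsilon$-almost $G$-dependent, and $r_\varepsilon(G)\le1+6L_0\ln(1/\tau)$. Substituting the bounds on $K$ and $L_0$ completes the proof. ∎

## 6 Conclusions, Open Problems, and Limitations

Extracting independent subsets does not exhaust what a dependency graph guarantees. Some graphs certify a sample size that is quadratic in their independence number, up to logarithms. No graph certifies more than a cubic one, and quadratic is the limit for bounds that tolerate slight violations of independence. We did not determine the exponent under exact independence.

**Open Problem 1.** *Is $r(G)=\tilde O(\alpha^2)$ for every graph?*

By Theorem 5, a counterexample would have to rely on independence holding to a relative precision finer than $n^{-\alpha}$. A second question arises because our weights come from a minimax argument.

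**Open Problem 2.** *For which families of graphs can weights as in Theorem 2(i) be found efficiently?*

**Limitations.** The parameter $r(G)$ describes bounds of the form (1) and the class size at which learning breaks down. It does not give the whole learning curve, and a fixed small class may be learned faster. Theorem 3 needs independence between separated sets, and we make no such claim for the weaker vertex-by-vertex definition used in the Lovász local lemma. The graphs $G_k$ are artificial, and we have not optimised constants or logarithms. Finally, Theorem 5 limits bounds that hold for all $\delta$. It does not give an analogue of Corollary 2, because taking many independent copies increases $\varepsilon$.

## References

Abélès, B., Clerico, E., & Neu, G. (2024). Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977.

Bradley, R. C. (2005). Basic properties of strong mixing conditions: A survey and some open questions. *Probability Surveys*, 2.

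Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes, 56.

Chung, F. R. K., Graham, R. L., Frankl, P., & Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43.

Germain, P., Lacasse, A., Laviolette, F., & Marchand, M. (2009). PAC-Bayesian learning of linear classifiers. *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability*, 16.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41.

Lindner, A., Pan, L., & Sato, K. (2018). On quasi-infinitely divisible distributions. *Transactions of the AMS*, 370.

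Ralaivola, L., Szafranski, M., & Stempfel, G. (2010). Chromatic PAC-Bayes bounds for non-IID data: Applications to ranking and stationary β-mixing processes. *JMLR*, 11.

Usunier, N., Amini, M.-R., & Gallinari, P. (2006). Generalization error bounds for classifiers trained with interdependent data. *NIPS 18*.

Wang, Y., Guo, Z.-C., & Ramon, J. (2017). Learning from networked examples. *ALT*. arXiv:1405.2600.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *JCSS*, 43.

Zhang, R.-R., & Amini, M.-R. (2024). Generalization bounds for learning under graph-dependence: A survey. *Machine Learning*. arXiv:2203.13534.

Zhang, R.-R., Liu, X., Wang, Y., & Wang, L. (2019). McDiarmid-type inequalities for graph-dependent variables and stability bounds. *NeurIPS*.

## A Lemmas for Theorems 4 and 5

*Proof of Lemma 2.* For $S\subseteq V$, put $\varphi_S(\Lambda)=\sum_{T\cap S=\emptyset}\Lambda(T)$. This map is a unital algebra homomorphism, so $\varphi_S(e^\Lambda)=e^{\varphi_S(\Lambda)}$. Taking $S=\emptyset$ shows that the stated law has total mass one.

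Inclusion–exclusion gives $\varphi_S(\Lambda)=\sum_{U\subseteq S}(-1)^{|U|}\hat\Lambda(U)$. Therefore
$$\Pr(X_S\equiv1)=\exp\Big(\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|}\hat\Lambda(U)\Big).$$
The case $S=\{v\}$ gives the marginals.

Let $A,B$ be separated, and let $A'\subseteq A$ and $B'\subseteq B$. Any $U\subseteq A'\cup B'$ that meets both sets is disconnected and contributes nothing to the sum. Hence
$$\Pr(X_{A'\cup B'}\equiv1)=\Pr(X_{A'}\equiv1)\Pr(X_{B'}\equiv1).$$
Monomials span all functions of a binary vector, so $X_A$ and $X_B$ are independent. ∎

*Proof of Lemma 3.* We first show that
$$\Pi*e^\Pi\le(n+1)e^\Pi.\tag{7}$$
The value $\Pi^j(T)$ is the total weight of the tuples $(T_1,\dots,T_j)$ with union $T$. Call a position *redundant* if deleting it leaves the union unchanged. Every other position contains a vertex found nowhere else in the tuple, so at most $n$ positions are not redundant. The tuples in which a given position is redundant have total weight at most $\|\Pi\|\,\Pi^{j-1}(T)$. Counting positions gives
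$$j\,\Pi^j\le n\,\Pi^j+j\,\Pi^{j-1}.$$
Dividing by $j!$ and summing over $j\ge1$ proves (7).

Put $\Theta=\theta(n+1)^{-2}\,\Pi*\Pi$. Two applications of (7) give $\Theta*e^\Pi\le\theta e^\Pi$. Since $\|\Theta\|<1$, we have $\delta_\emptyset-\Theta=\exp(-\sum_{j\ge1}\Theta^j/j)$. Consequently,
$$e^\Lambda=e^\Gamma*(\delta_\emptyset-\Theta)*e^\Pi,\qquad\text{where}\quad\Gamma=(\Lambda-\Pi+\Theta)+\sum_{j\ge2}\frac{\Theta^j}{j}\ge0.$$
The lemma follows because $e^\Gamma\ge\delta_\emptyset$ and $(\delta_\emptyset-\Theta)*e^\Pi\ge(1-\theta)e^\Pi\ge0$. ∎

*Proof of Lemma 4.* (i) Let $v$ be the first vertex of the run. Every independent subset of $T\setminus N[v]$ stays independent when $v$ is added. Hence
$$L(T\setminus N[v])\le L(T)-1\le(1-\gamma/L_0)L(T).$$
Appending a heavy vertex multiplies the number of independent subsets of the current far set by at most $1-\eta$. It therefore lowers $L(\mathrm{far})$ by at least $\eta\ge\gamma L(\mathrm{far})/L_0$. Multiplying these factors proves the first inequality. The final far set is nonempty, so $L(\mathrm{far}(F))\ge1$, which gives $|F|\le s$.

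(ii) Write $T_1=\mathrm{far}(F)$ and $T_2=\mathrm{near}(F)$. These sets are disjoint and nonempty. Let $I$ be a uniform independent subset of $T_1$, and put $W=T_2\setminus N(I)$. The union of $I$ with any independent subset of $W$ is independent, so
$$L(T)\ge L(T_1)+\log_2\mathbb E\,2^{L(W)}\ge L(T_1)+\mathbb E\,L(W).$$

We use Shearer's inequality (Chung et al., 1986). It states that if a random index set $W$ contains each coordinate of a finite random vector $\xi$ with probability at least $a$, then $\mathbb E_W\,\mathbb H(\xi_W)\ge a\,\mathbb H(\xi)$, where $\mathbb H$ is entropy in bits.

Take $\xi$ to be the indicator vector of a uniform independent subset of $T_2$. Then $\mathbb H(\xi)=L(T_2)$ and $\mathbb H(\xi_W)\le L(W)$. No vertex of $T_2$ is heavy, so we may take $a=1-\eta$. Thus
$$L(T)\ge L(T_1)+L(T_2)-\gamma\,\frac{L(T_1)L(T_2)}{L(T)}\ge x+(1-\gamma)y,$$
where $x\ge y\ge1$ are the larger and the smaller of $L(T_1)$ and $L(T_2)$.

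By convexity, $(x+(1-\gamma)y)^\kappa-x^\kappa$ is increasing in $x$. At $x=y$ it equals $((2-\gamma)^\kappa-1)y^\kappa$, which is at least $y^\kappa$ because $2-\gamma\ge2^{1-\gamma}$. Hence $L(T)^\kappa\ge x^\kappa+y^\kappa$, which is (ii). ∎
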